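# Shuffling Can Slow Down Riemannian SGD: Nearly Tight Bounds for the Leading Eigenvector Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Random shuffling has been proposed to accelerate distributed Riemannian SGD, with the leading eigenvector problem as its test case. In this paper, we determine how fast the centralized algorithm can be on this problem. We work on the sphere with the polar retraction and a warm start, and count the epochs needed to reach a small error $\epsilon$ under a small relative eigengap $\delta$. We construct a data set on which every without-replacement order needs $\Omega(\delta^{-2}\epsilon^{-1})$ epochs. The bound allows any number of workers and any stepsizes that are fixed within each epoch and at most the inverse of the top eigenvalue, provided the number of batches per epoch exceeds an absolute constant. With suitable stepsizes, every order attains it up to a logarithmic factor. On the same data, sampling with replacement needs only $\tilde O(\delta^{-1}\epsilon^{-2})$ epochs once each worker holds $3/\delta$ samples. Hence the best order can be quadratically slower in $1/\delta$ than no shuffling. For one worker and small stepsizes, a polynomial slowdown remains even when all samples have equal norm.

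## 1 Introduction

Riemannian stochastic gradient descent [Bonnabel, 2013] is a standard method for learning under orthogonality constraints. Its implementations usually shuffle the data and read each sample once per epoch. [Xian and Huang] study this scheme on the Stiefel manifold, in centralized and decentralized form. They give a stochastic first-order oracle (SFO) complexity of $O(\sqrt N\epsilon^{-3})$ for finding an $\epsilon$-stationary point, against $O(\epsilon^{-4})$ with replacement.

Their evidence for acceleration in practice comes from the leading eigenvector problem, where they plot the distance to the solution against the number of epochs. This problem is far more structured than the theory assumes, so one may hope for a better rate. One may also hope to gain more by designing the order and the stepsizes. We ask how far these improvements can go, and whether shuffling always helps.

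We consider the problem

$$\min_{\|x\|=1} f(x)=-\frac1{2N}x^TSx,\qquad S=\sum_{j=1}^N a_ja_j^T, \tag{1}$$

where the $N=nK$ samples $a_j\in\mathbb R^d$ are divided equally among $n$ workers. The data are scaled so that the top eigenvalue of $S$ is $1$. Its unit eigenvector is $v$, and the second eigenvalue is at most $1-\delta$. We measure the error by $\mathrm{err}(x)=\sin\angle(x,v)$, which is within a factor $\sqrt2$ of the distance used by [Xian and Huang]. One epoch costs $N$ oracle calls.

All results below use the polar retraction and start within angle $\pi/4$ of $\pm v$. Our contributions are as follows.

- We prove that centralized Riemannian SGD needs $\Omega(\delta^{-2}\epsilon^{-1})$ epochs under every order, for small $\delta,\epsilon$ and for $K$ above an absolute constant. The order and the stepsize $\gamma_t\in[0,1]$ of each epoch may be chosen with full knowledge of the data. We match this bound up to a factor $O(\log 2K)$.
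- We prove that sampling with replacement needs $\tilde O(\delta^{-1}\epsilon^{-2})$ epochs when the data have bounded leverage and $K\ge1/\delta$. This covers our hard instance when $K\ge3/\delta$, and it is tight up to logarithms for one worker.
- We show that normalizing the samples does not remove the slowdown. With equal norms, one worker and stepsizes below an absolute constant, constant error can require $\Omega(\delta^{-3/2})$ epochs under every order, while $\tilde O(\delta^{-1})$ epochs suffice with replacement.

## 2 Preliminary

### 2.1 Riemannian Optimization

The unit sphere is the Stiefel manifold $St(d,1)$, and its polar retraction is $R_x(\xi)=(x+\xi)/\|x+\xi\|$. For a batch $B$ of indices, let $A_B=\sum_{j\in B}a_ja_j^T$. A Riemannian gradient step on the loss $-\frac12x^TA_Bx$ is

$$x^+=R_x\big(\gamma(A_Bx-(x^TA_Bx)x)\big). \tag{2}$$

This is the normalized update of [Krasulina, 1969]. Collecting the multiples of $x$ gives the following lemma.

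**Lemma 1.** *If $\gamma x^TA_Bx<1$, then $x^+$ is a positive multiple of $(I+\tilde\gamma A_B)x$, where $\tilde\gamma=\gamma/(1-\gamma x^TA_Bx)$.*

Taking $\tilde\gamma=\gamma$ instead gives the update of [Oja, 1982]. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants, and $\tilde O$ also hides powers of $\log(N/(\delta\epsilon))$.

### 2.2 Stochastic Eigenvector Computation

For independent samples, [Jain *et al.*, 2016] show that Oja's algorithm nearly matches the matrix Bernstein bound, which is quadratic in the inverse eigengap. For sub-Gaussian data, [Li *et al.*, 2018; Liang, 2021] give finer bounds that involve the whole spectrum.

Less is known when each sample is read exactly once per pass. [Kacham and Woodruff, 2024] give a stream on which one pass of Oja's algorithm with a fixed learning rate fails in every order. Their instance uses the fact that many short samples can outgrow a few long ones, and so does our first instance. The preprint [arXiv:2612.14446] constructs a particular cyclic sequence on which Oja's algorithm has linear regret.

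### 2.3 Random Shuffling

In Euclidean space, [Mishchenko *et al.*, 2020] prove the nonconvex rate that [Xian and Huang] extend to the Stiefel manifold. For smooth convex components, [Liu, 2026] proves that the rate of random reshuffling is never worse than that of SGD.

On the negative side, [Safran and Shamir, 2020; 2021] prove lower bounds for constant stepsizes and show that shuffling may give no gain until the number of epochs exceeds the condition number. [Cha *et al.*, 2023] prove constant-stepsize lower bounds for arbitrary orders, including for nonconvex components. [De Sa, 2020] constructs a task and an algorithm for which sampling with replacement beats reshuffling.

A shuffled epoch is known to carry a bias of second order in the stepsize [Gürbüzbalaban *et al.*, 2021; Smith *et al.*, 2021]. For a separation on problem (1), we need data on which no order or schedule can cancel this bias, while independent sampling tolerates a stepsize much larger than $\delta$.

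## 3 Algorithms

### 3.1 Centralized Algorithm with Shuffling

Algorithm 1 is centralized Riemannian SGD with an arbitrary order. Its choices may be random and may depend on the data, on $v$ and on the past. Samples may also move between workers.

> **Algorithm 1** Centralized Riemannian SGD with Arbitrary Shuffling
>
> **Input:** initial value $x^0$.
>
> **for** $t=0,1,\dots,T-1$ **do**
> 1. Choose a stepsize $\gamma_t\in[0,1]$ and an ordered partition $B_1,\dots,B_K$ of the samples into batches of size $n$.
> 2. Starting from $x^t$, apply (2) with stepsize $\gamma_t$ to $B_1,\dots,B_K$ in turn.
> 3. Call the result $x^{t+1}$.

The algorithm CRSGD-R of [Xian and Huang], with one sample per worker in each iteration, is the case of independent local shuffles and $\gamma_t=\eta/N$. Their RSGD-R is the case $n=1$, and a larger local batch amounts to a larger $n$. Their condition $\eta\le1/(6L)$ implies $\gamma_t\le1/6$, because $L\ge\max_j\|a_j\|^2\ge1/N$.

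### 3.2 Centralized Algorithm with Replacement

Algorithm 2 is the baseline CRSGD. An epoch has the same computation and communication cost as in Algorithm 1.

> **Algorithm 2** Centralized Riemannian SGD with Replacement
>
> **Input:** initial value $x^0$, stepsize $\gamma$.
>
> **for** $t=0,1,\dots,T-1$ **do**
> 1. Starting from $x^t$, repeat $K$ times: each worker independently draws one of its $K$ samples uniformly, and the server applies (2) to the resulting batch.
> 2. Call the result $x^{t+1}$.

## 4 Convergence Analysis

### 4.1 Shuffling

We first state the results for Algorithm 1. The hard instances are described in Section 5, and all proofs are in the appendix.

**Assumption 1.** *(Eigengap) The eigenvalues of $S$ satisfy $\lambda_1=1$ and $\lambda_2\le1-\delta$, where $0<\delta\le1$.*

**Assumption 2.** *(Warm Start) The initial value satisfies $|\langle x^0,v\rangle|\ge1/\sqrt2$.*

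**Assumption 3.** *(Bounded Leverage) For some $\ell\ge1$, every sample satisfies $a_j^T((1+\delta)I-S)^{-1}a_j\le\ell$.*

Assumption 3 always holds with $\ell=1/\delta$. A constant $\ell$ means that no single sample carries much of an eigenvector near the top of the spectrum.

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. For every $0<\delta\le c_0$, $n\ge1$ and $K\ge1/c_0$, there is an instance satisfying Assumptions 1 and 2 on which every run of Algorithm 1 has*

$$\mathrm{err}(x^t)\ge\frac1{6(1+C\delta^2t)}\qquad\text{for all }t\ge0.$$

*The bound also holds for every normalized convex combination of $x^0,\dots,x^t$. If $N\ge3/\delta$, the instance satisfies Assumption 3 with $\ell=4$.*

**Remark 1.** Error $\epsilon\le1/12$ therefore costs $\Omega(N\delta^{-2}\epsilon^{-1})$ oracle calls. Some condition on $K$ is necessary: $K=1$ with $\gamma=1/2$ is a shifted power method and needs $O(\delta^{-1}\log(1/\epsilon))$ epochs. Appendix A also extends the bound to $St(d,r)$ and shows that, for fixed $N$, gradient norm $\epsilon$ can require $\Omega(\epsilon^{-2})$ epochs.

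**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\Lambda=\log_2(2K)$, $s_t=(1+\delta^2t/(240\Lambda))^{-1}$ and $\gamma_t=\delta s_t/(60\Lambda)$. Then Algorithm 1, with any orders, satisfies $\mathrm{err}(x^t)\le s_t$ for all $t$.*

**Remark 2.** Theorems 1 and 2 differ by a factor $O(\log 2K)$ in the number of epochs. So in the worst case over the data, the best order gains at most this factor over the worst order.

The instance of Theorem 1 has samples of very different norms. The next theorem shows that a slowdown remains without this imbalance.

**Theorem 3.** *There are absolute constants $\ell_0,\gamma_0,C>0$ such that, for arbitrarily small $\delta$, there is an instance with $N\le1/\delta$ samples of equal norm satisfying Assumptions 1–3 with $\ell=\ell_0$. On it, every run of Algorithm 1 with $n=1$ and all $\gamma_t\le\gamma_0$ has*

$$\mathrm{err}(x^t)\ge2^{-1/2}\exp(-C\delta^{3/2}t).$$

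**Remark 3.** On this instance, a stepsize that depends on the norm of the sample is the same for all samples, so such a correction cannot help. The proofs of Theorems 1 and 3 also apply unchanged to Oja's update.

### 4.2 Sampling with Replacement

We now turn to Algorithm 2.

**Theorem 4.** *Suppose Assumptions 1–3 hold, $K\ge1/(\ell\delta)$ and $0<\epsilon\le1/2$. Let $\Lambda=C_0\log(N\ell/\epsilon)$ for a large absolute constant $C_0$, and let*

$$\gamma=\frac{\epsilon^2}{\ell\Lambda^4},\qquad T=\Big\lceil\frac{\ell\Lambda^5}{\delta\epsilon^2}\Big\rceil .$$

*Then Algorithm 2 satisfies $\mathbb E\,\mathrm{err}(x^T)^2\le\epsilon^2$, for every equal division of the data among the workers.*

For $n=1$ the condition on $K$ is automatic, since $1=\sum_j\langle a_j,v\rangle^2\le N\ell\delta$.

**Remark 4.** Take $\epsilon=1/12$ and $K\ge3/\delta$. On the instance of Theorem 1, Algorithm 2 needs $\tilde O(\delta^{-1})$ epochs and Algorithm 1 needs $\Omega(\delta^{-2})$. Both use the same data, workers and initial value, and Algorithm 1 is free to use the same stepsize. On the instance of Theorem 3, the counts are $\tilde O(\delta^{-1})$ and $\Omega(\delta^{-3/2})$.

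**Theorem 5.** *Let $1/\delta\ge2$ be an integer. There is an instance with $N=2/\delta-1$ satisfying Assumptions 1–3 with $\ell=1$ on which Algorithm 2 with $n=1$ has*

$$\mathbb E\,\mathrm{err}(x^t)^2\ge\frac1{40+48\delta t}.$$

*This holds for all deterministic stepsizes in $[0,1]$, even if they change at every iteration.*

### 4.3 Comparisons with Related Works

Table 1 collects the bounds.

| Method | Upper bound | Lower bound |
|---|---|---|
| Oja with replacement [Jain *et al.*, 2016] | $\tilde O(\delta^{-2}\epsilon^{-2})$ | – |
| Algorithm 2 | $\tilde O(\delta^{-1}\epsilon^{-2})$ | $\Omega(\delta^{-1}\epsilon^{-2})$ |
| Algorithm 1 | $\tilde O(\delta^{-2}\epsilon^{-1})$ | $\Omega(\delta^{-2}\epsilon^{-1})$ |
| Algorithm 1, equal norms, $\gamma_t\le\gamma_0$ | $\tilde O(\delta^{-2}\epsilon^{-1})$ | $\Omega(\delta^{-3/2})$ |

Table 1: Worst-case number of epochs to reach root mean square error $\epsilon\le1/12$, for one worker, small $\delta$ and constant leverage. The first row holds with high probability.

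For one worker and constant leverage, the worst-case rates of the two algorithms cross at $\epsilon=\delta$, up to logarithms. Shuffling wins when the target error is below the eigengap, and sampling with replacement wins when it is above.

This does not contradict [Xian and Huang]. Their theorems concern the gradient norm, and their experiment has a constant eigengap. A point with error $\epsilon$ can have gradient norm of order $\delta\epsilon/N$, so certifying this error through their bound takes a number of epochs cubic in $1/(\delta\epsilon)$. Theorem 2 improves this dependence, and Theorem 1 shows where the improvement ends.

Compared with [Safran and Shamir, 2021; Cha *et al.*, 2023], Theorem 1 allows adaptive stepsizes and comes with a polynomial separation from independent sampling on the same instance. It also shows that the dominance proved by [Liu, 2026] for convex losses does not extend to problem (1).

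Theorem 4 is needed for this separation. The bound of [Jain *et al.*, 2016] is quadratic in $1/\delta$ on our instances. The rate of [Li *et al.*, 2018] has the right form, but the sub-Gaussian norm of our instances grows polynomially with $N$.

## 5 Hard Instances

**Instance for Theorem 1.** Let $m=\lfloor(N-1)/2\rfloor\ge N/3$ and $\mu=1-\delta$. In $\mathbb R^{m+1}$, choose $p_1,\dots,p_m$ with

$$\langle p_i,p_j\rangle=\mu\Big(\frac34\mathbf 1_{i=j}+\frac1{4m}\Big).$$

Then $u=(m\mu)^{-1/2}\sum_jp_j$ is a unit vector. Let $u'$ be a unit vector orthogonal to all $p_j$, and let $v=(u+u')/\sqrt2$. The data consist of

- the $m$ *long* samples $p_j$;
- $m$ *short* samples, each equal to $\sqrt{\mu/m}\,u'$;
- one *link* sample $\sqrt\delta\,v$, and one zero sample if $N$ is even.

We start at $x^0=u'$. The eigenvalues of $S$ are $1$ on $v$, $1-\delta$ on $u-u'$, and $3\mu/4$ on the remaining directions. The leverage is at most $3+1/(m\delta)$ for a long sample, at most $1/(m\delta)$ for a short sample, and $1$ for the link. This verifies the assumptions claimed in Theorem 1.

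The intuition is as follows. In a shuffled epoch, the short samples compound and multiply the $u'$ component by about $e^{\gamma}$. The long samples are nearly orthogonal and are read once each, so they compound much less. The $u$ component falls behind by order $\gamma^2$, while the link corrects an error $\epsilon$ only by order $\gamma\delta\epsilon$. This forces $\gamma\lesssim\delta\epsilon$. With replacement, repeated draws restore the compounding on average, and the small correlations among the $p_j$ keep the iterate close to that average.

**Instance for Theorem 3.** Let $\kappa$ be the reciprocal of a large absolute integer, let $m\ge1/\kappa$ be an integer, and put $M=m/\kappa$. A *cluster* is a family of vectors with inner products $\mathbf 1_{i=j}+1/M$. We take two mutually orthogonal clusters. Cluster I has $m$ vectors, each appearing twice in the data. Cluster II has $m'=M+2m-1$ vectors, each appearing once. All samples have the same norm.

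A cluster of $\nu M$ vectors with multiplicity $k$ has top eigenvalue $\lambda=k(1+\nu)$, along the sum of its vectors. Its other nonzero eigenvalues equal $k$. Hence

$$\lambda_{\rm I}=2+2\kappa,\qquad\lambda_{\rm II}=\lambda_{\rm I}-1/M.$$

After rescaling, the gap is $\delta=1/(2M+2m)$, and $N=M+4m-1\le1/\delta$. The leverage is at most $1/(2m\delta)+1/(2\kappa)\le2/\kappa$ in cluster I and at most $2$ in cluster II. We start at the normalized sum of the two unit top eigenvectors of the clusters.

## 6 Conclusion

We have determined, up to a logarithm, the worst-case number of epochs that centralized Riemannian SGD with shuffling needs for the leading eigenvector problem from a warm start. Sampling with replacement can be quadratically faster in the inverse eigengap. Our lower bounds for shuffling concern the iterates at the ends of epochs, with bounded stepsizes that are fixed within an epoch. They do not cover the decentralized algorithm. For equal norms and bounded leverage, the exponent of $1/\delta$ lies between $3/2$ and $2$, and we leave its value open.

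## A Proof of Theorem 1

We use the following elementary fact here and in Appendix E. If $s_0>0$ and $0\le\theta s_0\le1/2$, then

$$s_{k+1}=s_k-\theta s_k^2\quad\text{implies}\quad 1/s_k\le1/s_0+2\theta k. \tag{3}$$

By Lemma 1 we may follow the unnormalized iterate $y\mapsto(I+\tilde\gamma A_B)y$. The condition of that lemma is verified below. Write

$$y=\frac1{\sqrt{m\mu}}\sum_jc_jp_j+bu',\qquad\bar c=\frac1m\sum_jc_j=\langle y,u\rangle .$$

The samples in a batch act as follows, with all quantities evaluated before the step.

- The long sample $p_j$ adds $\tilde\gamma\mu(\frac34c_j+\frac14\bar c)$ to $c_j$.
- Each short sample adds $\tilde\gamma\mu b/m$ to $b$.
- The link adds the same amount $\iota=\tilde\gamma\delta(\bar c+b)/2$ to $b$ and to every $c_j$.

Let $\mathcal C(s)$ be the convex cone defined by $b>0$ and $0\le c_j\le(1-s)b$ for all $j$.

**Lemma 2.** *There is an absolute constant $C_1$ such that, if $c_0$ is small enough and $0<s\le1/2$, every epoch maps $\mathcal C(s)$ into $\mathcal C(s-C_1\delta^2s^2)$.*

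*Proof.* Scale so that $b=1$ at the start of the epoch. Let $\gamma\le1$ be the stepsize and put $\omega=\delta+n/m\le4c_0$.

We first show by induction over the steps that

$$\gamma\le\tilde\gamma\le\gamma':=\gamma+C\omega\gamma^2\le2\gamma. \tag{4}$$

Suppose this held at all earlier steps of the epoch. Then no coefficient has decreased, so $\|y\|\ge b\ge1$. Also $c_j\le b$ for every unread $p_j$, since such a $c_j$ has received only the link increment. Consequently each long or short sample has added at most $2(\bar c+b)/m$ to $\bar c+b$, and the link at most $2\delta(\bar c+b)$. This gives $\bar c+b\le2e^6$.

In the current batch, $\langle a,y\rangle^2$ is therefore $O(1/m)$ for a long or short sample and $O(\delta)$ for the link. Hence $x^TA_Bx=O(\omega)$. For small $c_0$, Lemma 1 applies and gives (4). We also obtain $\iota=O(\gamma\delta)$.

Let $b^+$ and $c^+$ be the values of $b$ and $\max_jc_j$ at the end of the epoch, and put $g=1+\gamma\mu+\gamma^2\mu^2/3$. Suppose batch $k$ has $l_k$ short samples, so that $l_k\le n$ and $\sum_kl_k=m$. Keeping the terms of degree at most two in the product below, we get

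$$b^+\ge\iota+\prod_k\Big(1+\frac{\gamma\mu l_k}m\Big)\ge\iota+1+\gamma\mu+\frac{\gamma^2\mu^2}2\Big(1-\frac nm\Big)\ge\iota+g+\frac{\gamma^2}7 .$$

When $p_j$ is read, we have $c_j\le1-s+\iota$ and $\bar c\le c^+$. It is read only once, so

$$c^+\le(1-s+\iota)\Big(1+\frac34\gamma'\mu\Big)+\frac14\gamma'\mu\,c^+ .$$

The function $(1+3z/4)/(1-z/4)=1+z+z^2/(4-z)$ is Lipschitz on $[0,2]$ and is at most $g$ at $z=\gamma\mu$. Using $\iota(g-1)=O(\delta\gamma^2)$, we obtain

$$c^+\le(1-s)g+\iota+O(\omega\gamma^2).$$

Combining the two estimates, for small $c_0$,

$$(1-s)b^+-c^+\ge\frac{\gamma^2}{14}-s\iota-O(\omega\gamma^2)\ge\frac{\gamma^2}{16}-C\gamma\delta s\ge-4C^2\delta^2s^2 .$$

Dividing by $b^+\ge1$ proves the lemma. ∎

We have $x^0\in\mathcal C(1/2)$, and we may assume $C_1c_0^2\le1$. By Lemma 2 and (3), the points $x^0,\dots,x^t$ all lie in $\mathcal C(s)$ with $s=1/(2+2C_1\delta^2t)$. Every $y$ in this cone satisfies

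$$\tan\angle(y,v)\ge\frac{b-\bar c}{b+\bar c}\ge\frac s2,$$

so its error is at least $s/3$. This proves Theorem 1. ∎

**Gradient norm.** In $\mathcal C(s)$ we have $\|y\|^2\le2b^2$. So $x=y/\|y\|$ has a component of size at least $s/2$ along each of the top two eigenvectors. Their eigenvalues differ by $\delta$, hence

$$\|\mathrm{grad} f(x)\|=\frac1N\|(S-(x^TSx)I)x\|\ge\frac{\delta s}{3N}.$$

For large $T$, taking $\delta=T^{-1/2}$ gives $\min_{t\le T}\|\mathrm{grad} f(x^t)\|=\Omega(1/(N\sqrt T))$.

**The manifold $St(d,r)$.** Add $r-1$ unit samples along new coordinate axes, and use them as the extra columns of the initial value. They are eigenvectors of every $A_B$, so these columns never move and the last column follows (2). Lemma 2 only needs each batch to have at most $n$ samples. The same bound therefore holds for the sine of the largest principal angle to the top $r$-dimensional eigenspace.

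## B Proof of Theorem 2

We view an epoch as one step of a noisy power method [Hardt and Price, 2014]. The noise is bounded by triangular truncation, as in the analysis of SOR [Oswald, 1994].

Fix an epoch with stepsize $\gamma\le1/(60\Lambda)$. By Lemma 1, $y_k=(I+\tilde\gamma_kA_{B_k})y_{k-1}$ with $\gamma\le\tilde\gamma_k\le\gamma+2\gamma^2$. Let $U_k$ have rows $\sqrt{\tilde\gamma_k}\,a_j^T$ for $j\in B_k$, and stack these blocks into $U$. Then $\|U\|^2\le2\gamma$ and $\|U^TU-\gamma S\|\le2\gamma^2$.

Stack the vectors $U_ky_{k-1}$ into $z$, and let $G$ be the strictly lower block triangular part of $UU^T$. Then

$$y_K=y_0+U^Tz,\qquad z=Uy_0+Gz.$$

Repeatedly halving the list of blocks writes $G$ as a sum of $\lceil\log_2K\rceil$ matrices. Each consists of submatrices of $UU^T$ with disjoint rows and disjoint columns. Hence $\|G\|\le2\gamma\Lambda\le1/2$, and

$$y_K=(I+U^T(I-G)^{-1}U)y_0=(I+\gamma S+E)y_0,\qquad\|E\|\le10\Lambda\gamma^2 .$$

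Suppose $y_0=v+w$ with $w\perp v$ and $\|w\|\le s_t\le1$. For $\gamma=\gamma_t$ we have $\|Ey_0\|\le15\Lambda\gamma^2=\gamma\delta s_t/4$. Therefore

$$\tan\angle(y_K,v)\le s_t\,\frac{1+\gamma-3\gamma\delta/4}{1+\gamma-\gamma\delta/4}\le s_t\Big(1-\frac{\gamma\delta}4\Big)=s_t-\frac{\delta^2s_t^2}{240\Lambda}\le s_{t+1}.$$

Since $s_0=1$, induction completes the proof. ∎

## C Proof of Theorem 3

We work with the unscaled samples, which divides the stepsizes by $\lambda_{\rm I}\in[2,3]$. All constants in $O(\cdot)$ are independent of $\kappa$.

Consider a cluster with $m_*=\nu M\ge m$ vectors $a_j$, multiplicity $k$, and $\lambda=k(1+\nu)$. Write the component of $y$ in its span as $(m_*(1+\nu))^{-1/2}\sum_jc_ja_j$. The mean $\bar c$ is then the component of $y$ along the top eigenvector of the cluster. Reading $a_j$ performs

$$c_j\leftarrow c_j+\tilde\gamma(c_j+\nu\bar c). \tag{5}$$

Define the relative oscillation $\sigma=(\max_jc_j-\min_jc_j)/\bar c$. Initially all coefficients equal $1$, so $\sigma=0$.

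**Step 1: Linearization.** Consider an epoch that starts with $\sigma\le1$, and scale the cluster so that $\bar c=1$. A superscript $+$ denotes the end of the epoch.

We have $\tilde\gamma\le2\gamma$, and each coefficient is updated at most twice. So the largest change $D$ of any coefficient satisfies $D\le O(\gamma)(1+D)$, which gives $D=O(\gamma)$. Since $\|y\|\ge\bar c$, it follows that $\langle a_j,x\rangle^2=O(1/m)$ and $\tilde\gamma=\gamma+O(\gamma^2/m)$.

Now replace $\tilde\gamma$ by $\gamma$ in (5). The largest resulting discrepancy $D'$ satisfies $D'\le O(\gamma^2/m)+O(\gamma)D'$. We may therefore compute with $\tilde\gamma=\gamma$, at a cost of $O(\gamma^2/m)$ in $\log\bar c^{\,+}$ and $\sigma^+$.

**Step 2: The oscillation.** The final value of $c_j$ is $(1+\gamma)^kc_j$ plus $\gamma\nu$ times a weighted sum of $k$ values of the running mean. The weight is $1$ if $k=1$, and the weights are $1+\gamma$ and $1$ if $k=2$. The running mean lies in $[1,1+\lambda\gamma+O(\gamma^2)]$, and $\bar c^{\,+}\ge(1+\gamma)^k+k\nu\gamma$. Hence

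$$\sigma^+\le\sigma+k\nu\gamma(\lambda\gamma-\sigma)+O\big(\nu\gamma^2(\sigma+\gamma)+\gamma^2/m\big).$$

Because $1/m\le\nu$, this implies $\sigma^+\le(1-\nu\gamma/2)\sigma+C\nu\gamma^2$. So $\sigma\le2C\gamma_0\le1$ at the start of every epoch, as Step 1 requires. Squaring gives

$$(\sigma^+)^2-\sigma^2\le2k\nu\gamma\sigma(\lambda\gamma-\sigma)+O\big(\nu\gamma^2(\sigma^2+\gamma^2)+\gamma^2/m\big). \tag{6}$$

**Step 3: Cluster I.** Here $k=2$ and $\nu=\kappa$. After $i$ updates of this cluster, the running mean is $1+\gamma(1+\kappa)i/m+O(\gamma(\sigma+\gamma))$. Averaging the final values described in Step 2 gives

$$\bar c^{\,+}=(1+\gamma)^2+2\kappa\gamma+\kappa(3+2\kappa)\gamma^2+O\big(\kappa\gamma^2(\sigma+\gamma)+\gamma^2/m\big).$$

The explicit terms equal $(1+\gamma)^{2+2\kappa}+O(\kappa\gamma^3)$. Let $\Phi_{\rm I}=\log\bar c+\sigma^2$, whose increments do not depend on our scaling. By (6),

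$$\begin{aligned}\Phi_{\rm I}^+-\Phi_{\rm I}&\le\lambda_{\rm I}\log(1+\gamma)-4\kappa\gamma\sigma^2+O\big(\kappa\gamma^2(\sigma+\gamma)+\gamma^2/m\big)\\&\le\lambda_{\rm I}\log(1+\gamma)+O(\kappa\gamma^3+\gamma^2/m),\end{aligned} \tag{7}$$

where the last step maximizes over $\sigma$.

**Step 4: Cluster II.** Here $k=1$, $1\le\nu\le2$ and $\lambda=1+\nu$. Number the vectors in the order they are read. Solving the recursion for the mean gives

$$\bar c^{\,+}=\Big(1+\frac{\gamma\nu}{m'}\Big)^{m'}+\frac\gamma{m'}\sum_{i=1}^{m'}\Big(1+\frac{\gamma\nu}{m'}\Big)^{m'-i}c_i .$$

If all $c_i=1$, this equals $1+\frac\lambda\nu(e^{\gamma\nu}-1)+O(\gamma^2/m)$. Taylor expansion gives

$$\log\Big(1+\frac\lambda\nu(e^{\gamma\nu}-1)\Big)=\lambda\log(1+\gamma)+\frac{\nu\lambda}6\gamma^3+O(\gamma^4).$$

The deviations $c_i-1$ sum to zero, so they contribute

$$\frac{\gamma^2\nu}{m'}\sum_i\frac{m'+1-2i}{2m'}(c_i-1)+O(\gamma^3\sigma).$$

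The weights $(m'+1-2i)/(2m')$ sum to zero and have mean absolute value at most $1/4$. Centering the $c_i$ at the midpoint of their range bounds the first term by $\nu\gamma^2\sigma/8$ in absolute value.

Let $\Phi_{\rm II}=\log\bar c-\sigma^2/(16\lambda)$. Using (6) and completing the square,

$$\begin{aligned}\Phi_{\rm II}^+-\Phi_{\rm II}&\ge\lambda\log(1+\gamma)+\frac{\nu\lambda}{24}\gamma^3+\frac{\nu\gamma}{8\lambda}(\sigma-\lambda\gamma)^2-O\big(\gamma^2(\sigma^2+\gamma^2)+\gamma^2/m\big)\\&\ge\lambda_{\rm II}\log(1+\gamma)+\frac{\gamma^3}{24}-O(\gamma^2/m).\end{aligned} \tag{8}$$

The last step uses $\nu\lambda\ge2$, the bound $\sigma^2\le2(\sigma-\lambda\gamma)^2+2\lambda^2\gamma^2$, and small $\gamma_0$.

**Step 5: Comparison.** Fix $\kappa$ so that the term $O(\kappa\gamma^3)$ in (7) is at most $\gamma^3/48$. By (7) and (8), one epoch increases $\Phi_{\rm I}-\Phi_{\rm II}$ by at most

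$$\frac{C\gamma}m-\frac{\gamma^3}{48}\le O(m^{-3/2}),$$

which is at most $C'\delta^{3/2}$ now that $\kappa$ is fixed. This difference starts at zero and is at least $\log(\bar c_{\rm I}/\bar c_{\rm II})$. Hence $\tan\angle(x^t,v)\ge\bar c_{\rm II}/\bar c_{\rm I}\ge\exp(-C'\delta^{3/2}t)$, which proves the theorem. ∎

## D Proof of Theorem 4

We use the ratio coordinates of [Li *et al.*, 2018], in which the leading drift is linear. To control the remainder, we show that the iterate becomes nearly orthogonal to every individual sample. Write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$.

**Lemma 3.** *(Theorem 4.1 in [Pinelis, 1994]) For martingale differences $d_s$ in a Euclidean space and $p\ge2$,*

$$\Big\|\sum_sd_s\Big\|_{L^p}\le C\sqrt p\,\Big\|\Big(\sum_s\mathbb E_{s-1}\|d_s\|^2\Big)^{1/2}\Big\|_{L^p}+Cp\,\Big\|\max_s\|d_s\|\Big\|_{L^p}.$$

**Step 1: Deterministic estimates.** Let $J=KT$ be the number of iterations and let $\beta=\gamma/K$. Then $\Lambda\le\beta\delta J\le2\Lambda$. Since $1/\delta\le N\ell$, we have $J\le2(N\ell/\epsilon)^2\Lambda^5$. So for large $C_0$,

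$$\gamma\le\tfrac18,\qquad1+\log J\le\Lambda,\qquad(N+1)Je^{-\Lambda}\le\epsilon^2/2 .$$

Regard $H=I-S$ and $P=I-\beta H$ as operators on $v^\perp$. Write $a_j=\alpha_jv+b_j$ with $b_j\perp v$. Since $H\succeq\delta I$, Assumption 3 gives $\alpha_j^2\le\ell\delta$ and $b_j^TH^{-1}b_j\le2\ell$.

Define $\phi(i)=\min\{1,\ell/(\beta i)\}$. For $0\le h\le1$ and $i\ge1$ we have $h(1-\beta h)^{i-1}\le1/(\beta i)$. Together with $\|a_j\|\le1$, this yields

$$\|P^{i-1}b_j\|^2\le2\phi(i),\qquad\alpha_j^2\|P^{i-1}\|^2\le\phi(i),\qquad\|P^{i-1}H\|^2\le\phi(i). \tag{9}$$

We also have

$$\beta\sum_{i\le J}\phi(i)\le\ell\Lambda,\qquad\phi(s)\phi(i)\le2\phi(k)\max\{\phi(s),\phi(i)\}\quad\text{if }s+i=k+1. \tag{10}$$

The second inequality holds because $\max\{s,i\}\ge k/2$. Finally, for $s\le J+1$,

$$\max\{\alpha_j^2,1/K\}\le\min\{1,\ell\delta\}\le3\Lambda\phi(s). \tag{11}$$

**Step 2: One iteration.** Represent the iterate by $y=v+w$ with $w\perp v$. Put

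$$z_j=a_j^Ty,\qquad g_j=z_j(b_j-\alpha_jw),\qquad q_j=z_j(\alpha_j-z_j/\|y\|^2),$$

and let $g_B,q_B$ be the sums over the batch. The vector $y+\gamma(A_By-(x^TA_Bx)y)$ equals $(1+\gamma q_B)y+\gamma g_B$. So (2) becomes

$$w^+=w+\frac{\gamma g_B}{1+\gamma q_B},\qquad\text{and}\qquad\gamma\,\mathbb Eg_B=\beta\sum_jg_j=-\beta Hw. \tag{12}$$

Iteration $s$ maps $w_{s-1}$ to $w_s$. Call $w_{s-1}$ *good* if

$$\|w_{s-1}\|\le2\quad\text{and}\quad\max_j|z_j|\le Z_s:=5\sqrt{\Lambda\phi(s)} .$$

Condition on a good $w_{s-1}$. Then $\sum_jz_j^2\le5$, and $|\sum_{j\in B}q_j|\le\sqrt5+1<4$ for every set $B$ of indices. In particular $1+\gamma q_B\ge1/2$.

The workers draw independently, so for any vectors $\xi_j$,

$$\mathbb E\Big\|\sum_{j\in B}\xi_j\Big\|^2\le\frac1{K^2}\Big\|\sum_j\xi_j\Big\|^2+\frac1K\sum_j\|\xi_j\|^2 .$$

We apply this three times. We use (9), (11), the bound $|q_j|\le2Z_s|z_j|$, and the bound $\sum_j(p^T(b_j-\alpha_jw))^2\le5\|p\|^2$ for $p\perp v$. The result is

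$$\mathbb Eq_B^2\le\frac{CZ_s^2}K,\qquad\mathbb E\|P^{i-1}g_B\|^2\le\frac{C\phi(i)}K,\qquad\mathbb E(p^Tg_B)^2\le\frac{CZ_s^2\|p\|^2}K. \tag{13}$$

Since $A_B\preceq I$, we also have $\|g_B\|^2\le C\sum_{j\in B}z_j^2$. This sum has independent terms in $[0,Z_s^2]$ and mean at most $5/K\le5Z_s^2$. Thus $\mathbb E\exp(\sum_{j\in B}z_j^2/Z_s^2)\le e^{10}$, and

$$\|g_B\|\le C,\qquad\|g_B\|_{L^\Lambda}\le C\sqrt\Lambda\,Z_s. \tag{14}$$

**Step 3: Summation.** Let $\Delta_s=w_s-Pw_{s-1}$ if $w_0,\dots,w_{s-1}$ are all good, and $\Delta_s=0$ otherwise. Put $D_k=\sum_{s\le k}P^{k-s}\Delta_s$. By (12), in the first case

$$\Delta_s=\frac{\gamma g_B}{1+\gamma q_B}-\gamma\,\mathbb Eg_B .$$

Fix $k\le J$ and write $i=k+1-s$. Let $L_s$ be either $P^{i-1}$ or $b_j^TP^{i-1}$. Set $\tau_s^2=\phi(i)$ in the first case and $\tau_s^2=Z_s^2\phi(i)$ in the second. By (9), (13) and the Cauchy–Schwarz inequality,

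$$\|\mathbb E_{s-1}L_s\Delta_s\|\le C\gamma\beta Z_s\tau_s .$$

The centered terms $d_s=L_s(\Delta_s-\mathbb E_{s-1}\Delta_s)$ satisfy $\mathbb E_{s-1}\|d_s\|^2\le C\gamma\beta\tau_s^2$.

We sum these bounds using (10) and its consequence $\phi(s)\sqrt{\phi(i)}\le\sqrt{2\phi(k)}(\phi(s)+\phi(i))$. We bound $\|d_s\|_{L^\Lambda}$ using (9), (10) and (14). Up to absolute constants, this gives the following.

| $L_s$ | Sum of conditional means | Sum of conditional variances | Largest $L^\Lambda$ norm of a $d_s$ |
|---|---|---|---|
| $P^{i-1}$ | $\gamma\ell\Lambda^{3/2}$ | $\gamma\ell\Lambda$ | $\gamma$ |
| $b_j^TP^{i-1}$ | $\gamma\ell\Lambda^2\sqrt{\phi(k)}$ | $\gamma\ell\Lambda^2\phi(k)$ | $\gamma\Lambda\sqrt{\phi(k)}$ |

Apply Lemma 3 with $p=\Lambda$. The maximum over $s$ costs a factor $J^{1/\Lambda}\le e$. Since $\gamma\ell=\epsilon^2\Lambda^{-4}$, we get

$$\|D_k\|_{L^\Lambda}\le C\epsilon/\Lambda,\qquad\|b_j^TD_k\|_{L^\Lambda}\le C\sqrt{\phi(k)/\Lambda}.$$

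A random variable exceeds $e$ times its $L^\Lambda$ norm with probability at most $e^{-\Lambda}$. So for large $C_0$, with probability at least $1-\epsilon^2/2$,

$$\|D_k\|\le\epsilon/4\quad\text{and}\quad|b_j^TD_k|\le\sqrt{\phi(k)}\qquad\text{for all }j\text{ and }1\le k\le J .$$

**Step 4: Induction.** We show that on this event every iterate is good. The initial value is good by (9), (11) and $\|w_0\|\le1$. If $w_0,\dots,w_{k-1}$ are good, then $w_k=P^kw_0+D_k$. Hence $\|w_k\|\le2$ and

$$|a_j^T(v+w_k)|\le\sqrt{3\Lambda\phi(k+1)}+\sqrt{2\phi(k+1)}+\sqrt{\phi(k)}\le Z_{k+1}.$$

So $w_k$ is good. It follows that $\|w_J\|\le e^{-\beta\delta J}+\epsilon/4\le\epsilon/2$. The error is always at most $1$, and therefore $\mathbb E\,\mathrm{err}(x^T)^2\le\epsilon^2/4+\epsilon^2/2\le\epsilon^2$. ∎

## E Proof of Theorem 5

In $\mathbb R^2$, take samples $\sqrt\delta(\cos\psi,\sin\psi)$. One has $\psi=0$, and each of $\psi=\pm\pi/4$ occurs $1/\delta-1$ times. Then $S=\mathrm{diag}(1,1-\delta)$ and Assumption 3 holds with $\ell=1$.

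Write $x=(\cos\theta,\sin\theta)$ and start at $\theta=\pi/4$. With $\zeta=\gamma\delta\le1/2$, update (2) adds $\arctan(\frac\zeta2\sin2(\psi-\theta))$ to $\theta$. We follow $h=\sin^22\theta\le4\,\mathrm{err}(x)^2$.

The samples $\psi=\pm\pi/4$ move $\theta$ by $\pm\chi$, where $\tan\chi=\frac\zeta2\cos2\theta$. We have $\frac12\zeta^2(1-h)\le\sin^22\chi\le\zeta^2$. So the average of the two new values of $h$ is

$$h+(1-2h)\sin^22\chi\ge h+\tfrac12\zeta^2(1-5h).$$

The sample $\psi=0$ moves $\theta$ by at most $\frac\zeta2|\sin2\theta|$, so it gives $h^+\ge(1-2\zeta)h$. Thus $\bar h=\mathbb Eh$ satisfies

$$\bar h^+\ge\bar h+\frac{N-1}{2N}\zeta^2(1-5\bar h)-\frac{2\zeta}N\bar h .$$

The right side is increasing in $\bar h$. If $\bar h\ge s$ with $0<s\le1/10$, then since $N\ge3$,

$$\bar h^+\ge s+\frac{\zeta^2}6-\frac{2\zeta s}N\ge s-\frac{6s^2}{N^2}.$$

Apply (3) with $s_0=1/10$ over $Nt$ iterations. Since $N\ge1/\delta$, we obtain $\bar h\ge1/(10+12\delta t)$, which proves the theorem. ∎
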